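\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{problem}{Problem}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\H{\mathbb{H}}
\def\m{\mathbf{m}}
\def\bv{\mathbf{v}}
\def\bL{\mathbf{L}}

\title[Global analysis of the SQF policy]{``Shortest Queue First'' with two exponential queues: global series expansion, differential transcendence and joint tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two queues with independent Poisson arrivals and exponential job sizes share a server that works on the smallest positive workload. The rates are arbitrary and the total load is less than $1$. Guillemin and Simonian expressed the stationary law of the workloads $(U_1,U_2)$ through a vector function $\m$, which they expanded on a real half-line as a series over a semi-group with two generators. We prove that this series converges geometrically in a whole slit plane, except at finitely many real points where its sum is still holomorphic. The tip of the slit is explicit and is a singularity of $\m$. We then show that the singularities of $\m$ form an unbounded set, and that the joint Laplace transform of the workloads satisfies no algebraic differential equation in either variable. Finally, we obtain exact asymptotics for $\P(U_1>d_1u,\,U_2>d_2u)$ for all fixed $d_1,d_2>0$, critical cases included.
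\end{abstract}

\maketitle

\section{Introduction}

A server of unit speed attends two parallel queues with workloads $U_1$ and $U_2$. Under the \textit{Shortest Queue First} (SQF) policy, it works on the queue whose workload is the smallest positive one, and it rests only when the system is empty. Throughout this paper, arrivals are Poisson, job sizes are exponential and the system is stable.

Guillemin and Simonian analysed identical queues in [\textbf{Gui13a}] and general ones in [\textbf{Gui13b}]. They reduced the calculation of the stationary Laplace transform $F$ of $(U_1,U_2)$ to the following question.

\begin{problem}\label{prob}
Find the function $\m$, with values in $\C^2$, that satisfies
$$
\m=Q_1\cdot\m\circ h_1+Q_2\cdot\m\circ h_2+\bL ,
$$
where the matrices $Q_i$, the vector $\bL$ and the maps $h_i$ are algebraic.
\end{problem}

Their central result [\textbf{Gui13b}, Theorem 4.1] solves Problem \ref{prob} by a series over the semi-group $\langle h_1,h_2\rangle$. Convergence is proved on the real half-line corresponding to positive Laplace variables. They also continue $\m$ to a half-plane and derive the tails of the two marginal laws. Their conclusion announces, without proof, that the series converges outside a quarter-plane, and proposes a study of the complex dynamics of the semi-group.

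We prove the following, for all positive rates with total load less than $1$.
\begin{itemize}
\item The series converges geometrically on $\C\,\setminus\,]-\infty,z_*]$, apart from a finite set of real points where its sum is holomorphic. The number $z_*$ is explicit. It is a singularity of $\m$, so the slit cannot be shortened (Theorems \ref{Tseries} and \ref{Tslit}).
\item The singularities of $\m$ on the slit form an unbounded set (Theorem \ref{Tremote}). Neither $F$ nor the transforms of the stationary law on the two axes satisfy an algebraic differential equation (Theorem \ref{Ttrans}). These transforms therefore have no finite expression in terms of elementary, hypergeometric or elliptic functions and their primitives.
\item For fixed $d_1,d_2>0$, we have $\P(U_1>d_1u,U_2>d_2u)\sim Cu^{-\kappa}e^{-\gamma u}$ with $C>0$, where $\gamma$ and $\kappa\in\{0,\frac14,\frac12,\frac32\}$ are explicit (Theorem \ref{Ttail}). This includes the tail of $\min(U_1,U_2)$.
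\end{itemize}
The starting observation is that $h_1$ and $h_2$ increase the imaginary part in the upper half-plane. The same mechanism underlies subordination in free probability [\textbf{Bia97}].

The balance equations and the series are due to [\textbf{Gui13a}, \textbf{Gui13b}]. Other equations with several recursive terms are solved in [\textbf{Ada22}, \textbf{Dim25}], and a heavy-traffic limit for a related policy is found in [\textbf{Ata19}]. The competition between poles and saddle points in directional asymptotics goes back to Malyshev [\textbf{Mal73}]; see also [\textbf{Kur03}, \textbf{Fra16}].

Infinitely many singularities are a standard obstruction to \emph{linear} differential equations [\textbf{Mis09}]. Non-linear ones are excluded in [\textbf{Dre17}, \textbf{Bou21}, \textbf{DiV23}] by Galois theory, for functional equations with one iterated map. Problem \ref{prob} has two such maps, and we use an analytic argument instead. It is in the spirit of the summability theory of formal solutions [\textbf{Bra92}], but it is proved directly.

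Section \ref{GR} sets the notation and Section \ref{ZK} studies the zeros of the kernels. Section \ref{SF} establishes convergence off the real axis. Section \ref{AE} deals with singularities and transcendence, and Section \ref{LQ} with joint tails. Three auxiliary proofs are placed in the Appendix.

\section{General results}\label{GR}

\subsection{Main assumptions}

Queue $i$ receives jobs at the points of a Poisson process of rate $\lambda_i>0$. Their sizes are exponential with parameter $\mu_i>0$, and all these variables are independent. We write $\varrho_i=\lambda_i/\mu_i$ and assume $\varrho=\varrho_1+\varrho_2<1$. Set
$$
\lambda=\lambda_1+\lambda_2,\qquad \mu=\mu_1+\mu_2,\qquad p_i=\lambda_i\mu_i .
$$
The indices always satisfy $\{i,j\}=\{1,2\}$. The open upper half-plane is denoted by $\H$, and $c$ stands for a positive constant that may change from line to line.

The pair $(U_1,U_2)$ has the stationary law. This law puts mass $1-\varrho$ at the origin. It puts none on the rest of the diagonal, because job sizes have densities and service moves the state away from the diagonal.

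\subsection{Functional equations}

Given $i$, we replace the Laplace variables $s_1,s_2$ by
$$
x=s_i+\mu_i,\qquad y=s_j+\mu_j,\qquad z=x+y,
$$
and we define
\begin{align*}
\Phi_i(x,y)&=\E\big[e^{-s_1U_1-s_2U_2};\,U_i<U_j\big],\\
G_j(y)&=\E\big[e^{-s_jU_j};\,0=U_i<U_j\big],\\
m_i(z)&=p_i\,\E\big[e^{-(z-\mu)U_j-\mu_i(U_j-U_i)};\,U_i<U_j\big].
\end{align*}
Thus $F=1-\varrho+\Phi_1+\Phi_2$. Let $\m=(m_1,m_2)^T$. The function $M_i(\zeta)$ of [\textbf{Gui13b}] equals $m_i(2\zeta+\mu)/p_i$, so the half-line of convergence obtained there is $z>\mu$.

Let $\psi_j$ be the rate at which busy periods end with service to queue $j$. These two constants are the subject of [\textbf{Gui13b}, Proposition 4.2], and our arguments do not depend on their values. Put
\begin{align*}
K_i(x,y)&=x+\frac{p_i}{x}+\frac{p_j}{y}-\lambda-\mu_i, & \Delta_i(x,y)&=y-x+\mu_i-\mu_j,\\
H_i(x,y)&=\frac{m_i(x+y)}{x}-\frac{m_j(x+y)}{y}, & J_j(y)&=\psi_j-\frac{(1-\varrho)p_j}{y}.
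\end{align*}
Note that $\Delta_i=s_j-s_i$ and $K_j(y,x)=K_i(x,y)+\Delta_i(x,y)$.

\begin{prop}[\textbf{Gui13b}, Propositions 2.1 and 3.2]\label{Pbal}
For $xy\neq0$, in the interior of the set where $\Phi_i$, $G_j$ and $\m$ converge,
\begin{equation}\label{bal}
K_i\Phi_i=N_i,\qquad\text{where}\quad N_i(x,y)=J_j(y)+H_i(x,y)-\Delta_i(x,y)G_j(y).
\end{equation}
\end{prop}

Appendix \ref{A1} gives a derivation that needs no assumption on densities. Since
\begin{equation}\label{expo}
s_iU_i+s_jU_j=(z-\mu)U_i+s_j(U_j-U_i),
\end{equation}
the convergence set contains $\{\Re y>\mu_j,\ \Re z>\mu\}$.

We shall often use \emph{Landau's theorem}: the abscissa of convergence of the Laplace transform of a positive measure, if finite, is a singular point of that transform [\textbf{Wid41}, Chapter II, \S5].

\section{Zeros of kernels}\label{ZK}

\subsection{Real zeros}

Let $\alpha_i<\beta_i$ be the roots of $x^2-(\lambda+\mu_i)x+p_i$. This polynomial is negative at $\lambda_i$ and at $\mu_i$. We have $K_i(x,y)=p_j(1/y-1/Y_i(x))$, where
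$$
Y_i(x)=\frac{p_jx}{(x-\alpha_i)(\beta_i-x)}=\frac{p_j}{\beta_i-\alpha_i}\Big(\frac{\alpha_i}{x-\alpha_i}+\frac{\beta_i}{\beta_i-x}\Big).
$$
Clearly $Y_i(p_i/x)=Y_i(x)$ and $Y_i(\lambda_i)=Y_i(\mu_i)=\mu_j$. On $]\alpha_i,\beta_i[$ we have $Y_i''>0$, and $Y_i$ is minimal at $\sqrt{p_i}$. With $y=Y_i(x)$,
\begin{equation}\label{slope}
Y_i'(x)=\frac{1-\tilde\varrho_i}{\tilde\varrho_j},\qquad\text{where}\quad \tilde\varrho_i=\frac{p_i}{x^2},\quad\tilde\varrho_j=\frac{p_j}{y^2}.
\end{equation}

For $0<\theta\le1$, let $Z_{i,\theta}(x)=\theta x+Y_i(x)$, and let $\xi_i(\theta)$ be its minimum point on $]\alpha_i,\beta_i[$. We abbreviate $Z_i=Z_{i,1}$, $\xi_i=\xi_i(1)$ and $\eta_i=Z_i(\xi_i)$. Since $Y_i'(\lambda_i)=(1-1/\varrho_i)/\varrho_j<-1$, we have
$$
0<\alpha_i<\lambda_i<\xi_i<\xi_i(\theta)<\sqrt{p_i}<\mu_i<\beta_i\qquad(0<\theta<1).
$$

The polynomial $P(s)=s^2+(\mu-\lambda)s+\mu_1\mu_2(1-\varrho)$ satisfies $P(\lambda_i-\mu_i)=-\lambda_1\lambda_2<0<P(0)$. Let $\sigma$ be its larger root, and set
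$$
x_i^0=\mu_i+\sigma,\qquad a_i=p_i/x_i^0,\qquad \delta_i(x)=\Delta_i(x,Y_i(x)).
$$
Both $x_i^0$ and $a_i$ lie in $]\lambda_i,\mu_i[$. When $s_1=s_2=s$, the equation $K_i=0$ reads $sP(s)=0$. Hence $Y_i(x_i^0)=Y_i(a_i)=x_j^0$, and all zeros of $\delta_i$ are real. On $]\alpha_i,\beta_i[$, the function $\delta_i$ is strictly convex, with the two simple zeros $x_i^0$ and $\mu_i$.

The tip of the slit will be
\begin{equation}\label{zstar}
z_*=\max(z_1,z_2),\qquad z_i=Z_i\big(\min(a_i,\xi_i)\big).
\end{equation}
Let $b_i$ be the solution of $Z_i(b_i)=z_*$ in $[\xi_i,\beta_i[$.

\begin{lemma}\label{Lreal}
We have $z_i<\lambda_i+\mu_j<\mu$ and $b_i\le\max(x_i^0,\xi_i)$. If $z_i=z_*$ and $a_i\le\xi_i$, then $x_i^0>\max(\sqrt{p_i},b_i)$.
\end{lemma}

\begin{proof}
The first claim follows from $\lambda_i<\min(a_i,\xi_i)$ and $Z_i(\lambda_i)=\lambda_i+\mu_j$. If $a_i\le\xi_i$, then $a_i<\sqrt{p_i}<x_i^0$ and $z_i=a_i+x_j^0<Z_i(x_i^0)$. This gives the last claim.

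Now let $\max(x_i^0,\xi_i)<x<\mu_i$ and $y=Y_i(x)$. Then $Z_i(x)>z_i$, and it remains to show that $Z_i(x)>z_j$. Since $K_j(y,x)=\delta_i(x)<0$, the equation $K_j(w,x)=0$ has a root $w\in\,]0,\min(y,\sqrt{p_j})[$. We have $Y_j(w)=x>x_i^0=Y_j(a_j)$, so $\alpha_j<w<a_j$. As $z_j$ is the minimum of $Z_j$ on $]\alpha_j,a_j]$, we get $z_j\le w+x<Z_i(x)$.
\end{proof}

\subsection{Complex zeros}

\begin{lemma}\label{Lcomplex}
For $t\in\H$ and $0<\theta\le1$, the cubic equation $Z_{i,\theta}(x)=t$ has two roots in $\H$ and one root $X_{i,\theta}(t)$ in $-\H$. The latter satisfies $|X_{i,\theta}|<\sqrt{p_i}$ and $\Im Y_i(X_{i,\theta}(t))>\Im t$.

The function $X_{i,\theta}$ is holomorphic in $\H$ and extends holomorphically to $\infty$, with value $\alpha_i$. It also extends to real $t>Z_{i,\theta}(\xi_i(\theta))$, as the root in $]\alpha_i,\xi_i(\theta)[$.
\end{lemma}

\begin{proof}
No root is real, so the number of roots in $-\H$ does not depend on $t\in\H$. For large $t$, the roots are $\alpha_i+c/t+\cdots$, $\beta_i-c/t+\cdots$ and $t/\theta+\cdots$. Along the positive imaginary axis, only the first one lies in $-\H$. This root is therefore simple and holomorphic throughout $\H$. The extension to real $t$ holds because $Z_{i,\theta}'<0$ on $]\alpha_i,\xi_i(\theta)[$.

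Finally, $\Im Y_i(X_{i,\theta})=\Im t-\theta\,\Im X_{i,\theta}>\Im t$. The bound on the modulus follows from the identity
\begin{equation}\label{imY}
\Im Y_i(x)=\frac{|Y_i(x)|^2}{p_j}\Big(1-\frac{p_i}{|x|^2}\Big)\Im x .
\end{equation}
\end{proof}

We define the following functions of $z$:
$$
X_i=X_{i,1},\quad y_i=z-X_i,\quad X_i^*=p_i/X_i,\quad h_i=y_i+X_i^*,\quad D=z-X_1-X_2 .
$$
For $z\in\H$, we have $\Im D>0$ and
\begin{equation}\label{pick}
\Im h_i(z)=\Im z+\big(1+p_i/|X_i|^2\big)\,|\Im X_i| .
\end{equation}
Moreover, $D>0$ for real $z\ge\max(\eta_1,\eta_2)$. Indeed, $D$ is positive for large $z$. A zero would give a point common to both curves with $Y_1'\le-1$ and $Y_2'\le-1$. By \eqref{slope}, this would mean $\tilde\varrho_1\ge1+\tilde\varrho_2$ and $\tilde\varrho_2\ge1+\tilde\varrho_1$, which is impossible.

\section{Solving the functional equation}\label{SF}

\subsection{The equation for $\m$}

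For real $z>\mu$, the points $(X_i,y_i)$ and $(X_i^*,y_i)$ are zeros of $K_i$ at which \eqref{bal} applies. Writing $W_i(x)=\delta_i(x)G_j(Y_i(x))-J_j(Y_i(x))$, we obtain
\begin{equation}\label{curve}
H_i(x,Y_i(x))=W_i(x),\qquad x\in\{X_i,X_i^*\}.
\end{equation}
Let $\bv_1=(y_2,X_2)^T$ and $\bv_2=(X_1,y_1)^T$. These vectors form a basis, because $y_1y_2-X_1X_2=zD$. If $\m(z)=c_1\bv_1+c_2\bv_2$ and $x+y=z$, a direct calculation gives
\begin{equation}\label{Hbasis}
xyH_i(x,y)=z\big[c_i(y-X_j)-c_j(x-X_i)\big].
\end{equation}
Taking $x=X_i$ yields
\begin{equation}\label{mfromG}
\m=\frac{w_1\bv_1+w_2\bv_2}{zD},\qquad w_i=X_iy_iW_i(X_i).
\end{equation}
Now eliminate $G_j(y_i)$ between the two equations \eqref{curve}. With $k_i=\delta_i(X_i)/\delta_i(X_i^*)$, this gives the equation of Problem \ref{prob}, where
\begin{gather*}
Q_1=\frac{k_1}{zD}\,\bv_1\Big(\frac{X_1^2y_1}{p_1},\ -X_1\Big),\qquad
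Q_2=\frac{k_2}{zD}\,\bv_2\Big(-X_2,\ \frac{X_2^2y_2}{p_2}\Big),\\
\bL=\frac1{zD}\sum_{i=1}^2(k_i-1)X_iy_iJ_j(y_i)\,\bv_i .
\end{gather*}
This is the equation of [\textbf{Gui13b}, Proposition 4.1], written in our variables.

By Section \ref{ZK}, the functions $Q_i$, $\bL$ and $h_i-z$ are holomorphic in $\H$ and at $\infty$. Their values at $\infty$ are
$$
Q_1=\mathrm{diag}(r_1,0),\qquad Q_2=\mathrm{diag}(0,r_2),\qquad \bL=0,\qquad h_i-z=\beta_i-\alpha_i,
$$
where $r_i=\alpha_i/\beta_i<\varrho_i$.

\subsection{The series off the real axis}

For a word $(i_1,\dots,i_k)\in\{1,2\}^k$, set $z^{(0)}=z$ and $z^{(l)}=h_{i_l}(z^{(l-1)})$. The series in question is
\begin{equation}\label{series}
\sum_{k\ge0}\m^{[k]}(z),\qquad
\m^{[k]}(z)=\sum_{i_1,\dots,i_k}Q_{i_1}(z^{(0)})\cdots Q_{i_k}(z^{(k-1)})\,\bL(z^{(k)}).
\end{equation}
Let $S_k(z)$ be the maximum norm of the vector obtained from $\m^{[k]}(z)$ when every entry of every factor is replaced by its modulus.

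\begin{theorem}\label{Tseries}
Let $\max(r_1,r_2)<r<1$. There are constants $C$, $C_0$ and $R_0$ such that
\begin{equation}\label{bound}
S_k(z)\le C\,r^k\,\phi(\Im z),\qquad\text{where}\quad \phi(\varepsilon)=\exp\big(C_0\log_+^2(R_0/\varepsilon)\big),
\end{equation}
for all $z\in\H$ and $k\ge0$. The sum of \eqref{series} is the analytic continuation of $\m$ to $\H$.
\end{theorem}

\begin{proof}
Choose $R>\mu$ so that the following hold on $\{|z|\ge R\}$:
\begin{itemize}
\item the functions $Q_i$, $\bL$ and $h_i$ are holomorphic;
\item $|h_i-z|\le R$ and $\Re(h_i-z)>0$;
\item the row sums of $|Q_1|+|Q_2|$ are at most $r$.
\end{itemize}
The half-plane $\Re z\ge R$ is invariant under both maps, and $\m$ is bounded there. Iterating the functional equation shows that \eqref{series} converges to $\m$ on this half-plane, with $S_k=O(r^k)$.

The function $-\Im X_i$ is positive and harmonic in $\H$. By the Herglotz representation, it is at least $c\,\Im z$ on the half-disc $\H\cap\{|z|\le R\}$. By \eqref{pick}, there is thus $\nu>0$ with $\Im h_i(z)\ge e^\nu\Im z$ on that half-disc.

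Put $R_0=e^{1+\nu}R$ and $\ell=\log(R_0/\Im z)$, so that $\ell\ge1+\nu$ on the half-disc. The entries of $Q_i$ and $\bL$ are algebraic and holomorphic in $\H$. Hence the row sums of $|Q_1|+|Q_2|$ and the entries of $|\bL|$ are at most $e^{A\ell}$ on the half-disc, for some $A$. On the other hand,
$$
\phi(\Im h_i(z))\le e^{C_0(\ell-\nu)^2}\le e^{-C_0\nu\ell}\phi(\Im z).
$$
For $C_0$ large enough, we deduce the componentwise inequality
$$
\sum_{i=1}^2\phi(\Im h_i(z))\,|Q_i(z)|\,\mathbf 1\le r\,\phi(\Im z)\,\mathbf 1,\qquad \mathbf 1=(1,1)^T .
$$
It also holds for $z\in\H$ with $|z|\ge R$, since $\phi$ is non-increasing and $\Im h_i\ge\Im z$. As $|\bL(z)|\le C\phi(\Im z)\mathbf 1$, induction gives \eqref{bound}. The sum is therefore holomorphic in $\H$, and it coincides with $\m$ for $\Re z>R$.
\end{proof}

In particular, $\m$ is bounded on $\{\Im z\ge1\}$. For $y\in\H$, the equation $Y_i(x)=y$ has two roots $x^\pm(y)$ with product $p_i$. By \eqref{imY}, they can be labelled so that $|x^+|>\sqrt{p_i}$, and then $x^+\in\H$. The relation
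\begin{equation}\label{Gfromm}
G_j(Y_i(x))=\frac{J_j(Y_i(x))+H_i(x,Y_i(x))}{\delta_i(x)},
\end{equation}
taken at $x=x^+(y)$, thus continues $G_j$ to $\H$, with polynomial growth on $\{\Im y\ge1\}$. The lower half-plane is reached by conjugation.

\section{Analytic extensions}\label{AE}

\subsection{Domains of convergence}

Write $\bar a_i=\min(a_i,\sqrt{p_i})$.

\begin{prop}\label{Pconv}
The transform $\m$ converges for $z>z_*$, and $G_j$ converges for $y>Y_i(\bar a_i)$. If $\alpha_i<x<\beta_i$ and $y>\max\big(Y_i(x),Y_i(\bar a_i),z_*-x\big)$, then
\begin{equation}\label{finite}
0<\Phi_i(x,y)=N_i(x,y)/K_i(x,y)<\infty,\qquad N_i(x,y)<0 .
\end{equation}
\end{prop}

\begin{proof}
Let $z_0\le\mu$ be the larger of the abscissae of convergence of $m_1$ and $m_2$. Suppose that $z_0>z_*$. Then $X_i(z_0)<\min(a_i,\xi_i)$. Every $x\in[X_i^*(z_0),\beta_i[$ therefore satisfies $x>\max(x_i^0,\sqrt{p_i})$ and $Z_i(x)\ge h_i(z_0)>z_0$.

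On this interval, the right side of \eqref{Gfromm} is holomorphic, except for a possible pole at $\mu_i$. That pole is removable, since $G_j$ is bounded on $[\mu_j,\infty[$. So $G_j$ continues along $[y_i(z_0),\infty[$, for both values of $i$. By \eqref{mfromG}, $\m$ continues along $[z_0,\infty[$. This contradicts Landau's theorem.

By Lemma \ref{Lreal}, $Z_i(x)>z_*$ whenever $p_i/\bar a_i<x<\beta_i$. The same use of \eqref{Gfromm} and Landau's theorem gives the claim on $G_j$. Finally, for fixed $x$, the function $N_i/K_i$ is holomorphic in $y$ on the stated range, and $K_i<0$ there. Landau's theorem in the variable $y$ gives \eqref{finite}.
\end{proof}

The next lemma will ensure that no leading coefficient vanishes.

\begin{lemma}[proved in Appendix \ref{A2}]\label{Ldiv}
The expectation $\Phi_i(x,Y_i(x))$ is infinite if $\xi_i\le x<\sqrt{p_i}$, and also if $x=x_i^0>\sqrt{p_i}$.
\end{lemma}

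\begin{lemma}\label{Lsign}
\textbf{a)} The function $W_i$ is holomorphic on $]\alpha_i,\bar a_i[$. If $x_i^0>\max(\sqrt{p_i},b_i)$, it has a simple pole at $a_i$, with $W_i(x)\sim c/(a_i-x)$ and $c>0$.

\textbf{b)} If $b_i<x<\bar a_i$, then $N_i(x,Y_i(x))<0$.
\end{lemma}

\begin{proof}
\textbf{a)} The first claim follows from Proposition \ref{Pconv}. Under the stated condition, \eqref{Gfromm} shows that $G_j$ has at most a simple pole at $x_j^0$. If there were no pole, $N_i(x_i^0,\cdot)$ would be holomorphic at $x_j^0$ and would vanish there. By \eqref{finite}, $\Phi_i(x_i^0,y)$ would stay bounded as $y\downarrow x_j^0$. By monotone convergence, this contradicts Lemma \ref{Ldiv}. So the pole is present, and its residue is positive because $G_j>0$. It remains to note that $Y_i'(a_i)<0$ and $\delta_i(a_i)=x_i^0-a_i>0$.

\textbf{b)} The function $N_i(x,\cdot)$ is holomorphic at $Y_i(x)$ and negative to the right of this point. A zero at $Y_i(x)$ would contradict Lemma \ref{Ldiv} in the same way.
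\end{proof}

\subsection{The slit plane and the dominant singularity}

Let $\kappa_i=0$, $\frac12$ or $\frac32$ according as $a_i<\xi_i$, $a_i=\xi_i$ or $a_i>\xi_i$. Define
$$
\kappa_*=\min\{\kappa_i: z_i=z_*\},\qquad \mathcal I=\{i: z_i=z_*,\ \kappa_i=\kappa_*\}.
$$
Let $\mathcal E$ be the set of real $z>z_*$ that some element of $\langle h_1,h_2\rangle$, possibly the identity, maps to $\lambda_1+\mu_2$ or $\lambda_2+\mu_1$.

\begin{theorem}\label{Tslit}
\textbf{a)} The function $\m$ is holomorphic in $\C\,\setminus\,]-\infty,z_*]$. The set $\mathcal E$ is finite. On the complement of $\mathcal E$ in this slit plane, the series \eqref{series} converges to $\m$, with $S_k=O(r^k)$ locally uniformly for every $r>\max(r_1,r_2)$.

\textbf{b)} Near $z_*$, the function $\m$ is a convergent Laurent series in $\sqrt{z-z_*}$, and
\begin{equation}\label{sing}
\m(z)=\m_0+\Gamma(1-\kappa_*)(z-z_*)^{\kappa_*-1}\big(c_1\bv_1(z_*)+c_2\bv_2(z_*)+o(1)\big).
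\end{equation}
Here $\m_0$ is constant, $c_i>0$ for $i\in\mathcal I$, and $c_i=0$ otherwise. The vectors $\bv_i(z_*)$ have positive entries, so both $m_1$ and $m_2$ are singular at $z_*$.
\end{theorem}

\begin{proof}
\textbf{a)} Holomorphy follows from Theorem \ref{Tseries} and Proposition \ref{Pconv}. On $]z_*,\infty[$ we have $X_i^*>x_i^0$. A pole of $Q_1$, $Q_2$ or $\bL$ therefore requires $X_i^*=\mu_i$ for some $i$, that is, $z=\lambda_i+\mu_j$.

On the same half-line, $h_i$ is increasing and $h_i(z)-z\ge p_i/\xi_i-\xi_i>0$. Hence $\mathcal E$ is finite. Moreover, each $z>z_*$ has a complex neighbourhood that all words of some fixed length send into $\{\Re z>R\}$, where $S_k=O(r^k)$. This proves convergence near each real point of the slit plane outside $\mathcal E$.

\textbf{b)} We use \eqref{mfromG}. If $z_i<z_*$, then $X_i$ and $w_i$ are holomorphic at $z_*$. Suppose that $z_i=z_*$. If $a_i<\xi_i$, then $X_i=a_i-c(z-z_*)+\cdots$. Otherwise $X_i=\xi_i-\gamma_i\sqrt{z-z_*}+\cdots$, with $\gamma_i>0$.

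By Lemmas \ref{Lreal} and \ref{Lsign}, we get $w_i\sim c(z-z_*)^{\kappa_i-1}$ when $\kappa_i<1$. When $\kappa_i=\frac32$, the function $w_i$ is a power series in $\sqrt{z-z_*}$. Since $D(z_*)>0$, this proves the claim for $\kappa_*<1$.

Let $\kappa_*=\frac32$, and write
$$
\m=\m_0+\big(e_1\bv_1(z_*)+e_2\bv_2(z_*)\big)\sqrt{z-z_*}+O(z-z_*).
$$
Put $n_i(x)=N_i(x,z_*-x)$. We extract the coefficient of $\sqrt{z-z_*}$ in the identity $N_i(X_i,y_i)=0$, using \eqref{Hbasis}. This gives $e_i=0$ for $i\notin\mathcal I$, and
$$
e_i\,\frac{z_*D(z_*)}{\xi_iY_i(\xi_i)}=\gamma_i\,n_i'(\xi_i)\qquad\text{for } i\in\mathcal I .
$$
As $\Gamma(-\frac12)<0$, it suffices to show that $n_i'(\xi_i)<0$ for $i\in\mathcal I$.

By \eqref{finite}, $\Phi_i(\xi_i,z-\xi_i)$ is finite for $z>z_*$. By \eqref{expo}, $\Phi_i(x,z-x)$ increases with $x$. So \eqref{bal} holds at $(x,z-x)$ for $x$ slightly below $\xi_i$. Letting $z\downarrow z_*$ gives
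$$
\Phi_i(x,z_*-x)=n_i(x)/K_i(x,z_*-x).
$$
As $x\uparrow\xi_i$, the left side tends to $+\infty$ by Lemma \ref{Ldiv}. The denominator is equivalent to $c(x-\xi_i)^2$, and $n_i$ is holomorphic at $\xi_i$ with $n_i(\xi_i)=0$. Hence $n_i'(\xi_i)<0$.
\end{proof}

\subsection{Remote singularities}

Many words contribute to \eqref{series} at a given point, so their singularities could cancel. We show that they do not all cancel, by running the functional equation backwards.

\begin{theorem}\label{Tremote}
The set of real points across which $\m$ has no holomorphic continuation from $\H$ is unbounded below.
\end{theorem}

\begin{proof}
Call a real point \emph{regular} if $zm_1$ and $m_1+m_2$ continue holomorphically across it from $\H$. Away from $0$, this is equivalent to the continuation of $\m$. The function
$$
xyH_i(x,y)=zm_i-x(m_1+m_2)
$$
continues across every regular point. Suppose that all sufficiently negative points are regular, and let $\hat z\le z_*$ be the smallest point that is not.

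For real $y<0$, the roots $x^\pm(y)$ of $Y_i(x)=y$ have sum $\lambda+\mu_i-p_j/y$. They are holomorphic, with $0<x^-<\alpha_i$ and $x^+>\beta_i$. Put $z^\pm(y)=y+x^\pm(y)$. Then $z^+$ maps $]-\infty,0[$ onto $\R$ with positive derivative, and $z^-<\min(z^+,\lambda)$. Also,
\begin{equation}\label{deltaminus}
\delta_i(x^-)=y-x^-+\mu_i-\mu_j=z^++p_j/y-\lambda-\mu_j .
\end{equation}

Relation \eqref{Gfromm} holds at $x^+(y)$ for all $y\in\H$. It holds at $x^-(y)$ for all $y\in\H$ of large modulus, because such points are of the form $y_i(z)$ with $z\in\H$. Now let $y_0<0$ satisfy
\begin{equation}\label{cond}
z^-(y)<\hat z\ \text{ for all } y\le y_0,\qquad\text{and}\qquad \delta_i(x^-(y_0))\ne0 .
\end{equation}
By the identity theorem along $]-\infty,y_0]$, relation \eqref{Gfromm} at $x^-$ continues $G_j$ across $y_0$. The relation at $x^+$ then shows that $H_i(x^+,y)$, viewed as a function of $z=z^+(y)$, continues across $z^+(y_0)$.

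\textit{Case $\hat z\le\lambda$.} For each $i$, choose $y_0$ with $z^+(y_0)=\hat z$. Condition \eqref{cond} holds, by $z^-<z^+$ and the last expression in \eqref{deltaminus}. So $zm_1-\omega(m_1+m_2)$ continues across $\hat z$ for two holomorphic functions $\omega(z)$. For $i=1$ we have $\omega=x^+>0$, and for $i=2$ we have $\omega=y<0$. These two functions differ at $\hat z$. Hence $\hat z$ is regular, which is a contradiction.

\textit{Case $\hat z>\lambda$.} Choose $i$ with $\mu_i\le\mu_j$, and $y_0$ with $z^+(y_0)=z_*$. Condition \eqref{cond} holds, by $z^-<\lambda$ and the middle expression in \eqref{deltaminus}. So $m_i/x^+-m_j/y$ continues across $z_*$. Both coefficients $1/x^+$ and $-1/y$ are positive there, and this contradicts \eqref{sing}.
\end{proof}

\subsection{Differential transcendence}

A holomorphic function $f$ is \emph{differentially algebraic} if $\mathcal P(z,f,f',\dots,f^{(n)})=0$ for some non-zero polynomial $\mathcal P$ over $\C$. Otherwise it is \emph{differentially transcendental}. Differentially algebraic functions form a field that contains the algebraic functions and is stable under composition.

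\begin{theorem}\label{Ttrans}
For all $\lambda_i,\mu_i>0$ with $\varrho<1$, the functions $G_1$ and $G_2$ are differentially transcendental, and so is at least one of $m_1$, $m_2$. The transform $F$ satisfies no equation
$$
\mathcal P\big(s_1,s_2,F,\partial_{s_1}F,\dots,\partial_{s_1}^nF\big)=0
$$
with $\mathcal P$ a non-zero polynomial. The same holds for derivatives in $s_2$.
\end{theorem}

\begin{proof}
\textbf{1)} \textit{Expansion at infinity.} Take $r$ and $R$ as in Theorem \ref{Tseries} and its proof. The function $\m^{[k]}$ is holomorphic and bounded by $Cr^k$ on $\{|z|\ge(k+1)R\}$, including $\infty$. Thus $\m^{[k]}=\sum_n\mathbf f_{k,n}z^{-n}$ there, with $\|\mathbf f_{k,n}\|\le Cr^k((k+1)R)^n$. Let $\mathbf f_n=\sum_k\mathbf f_{k,n}$.

Fix $z\in\H$ and $N\ge0$, and put $q=(k+1)R/|z|$. If $q\le\frac12$, then $\m^{[k]}(z)$ differs from the sum of its first $N$ terms by at most $2Cr^kq^N$. If $q>\frac12$, that sum is at most $2Cr^k(2q)^N$ in norm, and \eqref{bound} controls $\m^{[k]}(z)$ itself. Summing over $k$, we find a constant $A$, independent of $z$ and $N$, such that
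\begin{equation}\label{gevrey}
\Big\|\m(z)-\sum_{n<N}\mathbf f_nz^{-n}\Big\|\le \frac{A^{N+1}N!}{|z|^{N}}+Ae^{-|z|/A}\phi(\Im z).
\end{equation}

This has two consequences. First, for each $d>0$, the last term decays faster than any power of $|z|$ in the region $\Omega_d=\{\Im z\ge|z|^{-d}\}$. Hence $\m$ has the asymptotic expansion $\sum\mathbf f_nz^{-n}$ in every $\Omega_d$. By Cauchy's estimates in $\Omega_{d+1}$, this expansion may be differentiated.

Second, on $\{\Im z\ge1\}$ the last term can be absorbed into the first one by enlarging $A$. So the expansion is of Gevrey order $1$ in that half-plane. This property is preserved by sums, by products and, in a smaller half-plane, by differentiation.

\textbf{2)} \textit{A lower bound.} Let $f\in\{m_1,m_2\}$, and let $\mathcal S[f]=\mathcal S(z,f,\dots,f^{(n)})$ be a polynomial expression that is not identically zero. We claim that its asymptotic expansion is non-zero.

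After division by a power of $z$, the function $\mathcal S[f]$ has a Gevrey expansion of order $1$ in a half-plane. If this expansion vanished, optimising over $N$ would give a bound $O(e^{-c|z|})$. But a bounded holomorphic function with this decay in a half-plane is identically zero. This proves the claim. Consequently there is a constant $B$, \emph{independent of $d$}, such that $|\mathcal S[f](z)|\ge|z|^{-B}$ for all large $z\in\Omega_d$.

\textbf{3)} \textit{Continuation by the differential equation.} Suppose that $f$ is differentially algebraic. Choose $\mathcal P$ of least order $n$ and, for that order, of least degree in $f^{(n)}$. Let $\mathcal S$ be its partial derivative with respect to $f^{(n)}$. By minimality, $\mathcal S[f]\not\equiv0$. Differentiating the equation gives
$$
f^{(n+1)}=\mathcal S_1[f]/\mathcal S[f]
$$
for some polynomial $\mathcal S_1$ in $z,f,\dots,f^{(n)}$.

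Let $u<0$ be large in modulus, and put $z_0=u+2\mathrm i|u|^{-d}\in\Omega_d$. The initial values $f(z_0),\dots,f^{(n)}(z_0)$ are bounded, and $|\mathcal S[f](z_0)|\ge|z_0|^{-B}$. Hence there are $B_1,B_2>0$, independent of $d$, with the following property. On the polydisc of radius $|u|^{-B_1}$ about $(z_0,f(z_0),\dots,f^{(n)}(z_0))$, the right side of the associated first-order system is holomorphic and bounded by $|u|^{B_2}$.

Cauchy's existence theorem then continues $f$ to the disc of centre $z_0$ and radius $|u|^{-B_1-B_2}$. If we fix $d>B_1+B_2$, this disc contains $u$ for all large $|u|$. So $f$ continues across all sufficiently negative points. By Theorem \ref{Tremote}, this cannot hold for both $m_1$ and $m_2$.

\textbf{4)} \textit{The transforms $G_j$ and $F$.} For large real $z$, the equation $Z_i(x)=z$ has two roots in $]\alpha_i,\beta_i[$. By \eqref{bal}, the relation $H_i(x,z-x)=W_i(x)$ holds at both. These are two independent linear equations for $m_1(z)$ and $m_2(z)$, with algebraic coefficients. If $G_j$ were differentially algebraic, so would be both $m_1$ and $m_2$. This contradicts Step 3.

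Finally, as $s_2\to+\infty$, the function $F$ and its $s_1$-derivatives tend to $1-\varrho+G_1(s_1+\mu_1)$ and its derivatives. Divide a supposed equation for $F$ by its highest power of $s_2$ and pass to the limit. The result is a non-trivial equation for $G_1$, which is impossible. The case of $s_2$ is symmetric.
\end{proof}

\section{Large queue asymptotics}\label{LQ}

After rescaling $u$, every joint tail $\P(U_1>d_1u,U_2>d_2u)$ with $d_1,d_2>0$ takes the form
$$
T(u)=\P(U_i>\theta u,\ U_j>u),\qquad 0<\theta\le1 .
$$
Fix $i$ and $\theta$. Write $\xi=\xi_i(\theta)$, $Z=Z_{i,\theta}$ and $t_0=\theta\mu_i+\mu_j=Z(\mu_i)$, and set
$$
t_L=Z(\min(a_i,\xi)),\qquad t_R=Z(\max(b_i,\xi)),\qquad t_*=\max(t_L,t_R).
$$
Then $t_*<t_0$. For $\theta=1$, we have $t_0-t_*=\mu-z_*$.

\begin{theorem}\label{Ttail}
For all $\lambda_i,\mu_i>0$ with $\varrho<1$ and every fixed $\theta\in\,]0,1]$, there is $C>0$ such that
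$$
\P(U_i>\theta u,\ U_j>u)\sim C\,u^{-\kappa}\,e^{-(t_0-t_*)u},\qquad u\to\infty .
$$
If $\theta=1$, then $\kappa=\kappa_*$. If $\theta<1$, then $\kappa$ is given by the first case that applies:
\begin{itemize}
\item[\textbf{a)}] $\kappa=0$ if $a_i\le\xi$ and $t_L\ge t_R$;
\item[\textbf{b)}] $\kappa=\kappa_*$ if $b_i>\xi$;
\item[\textbf{c)}] $\kappa=\frac12$ if $b_i<\xi$;
\item[\textbf{d)}] $\kappa=\frac12\min(\kappa_*,1)$ if $b_i=\xi$.
\end{itemize}
\end{theorem}

We rely on a classical transfer principle (see [\textbf{Doe74}]). The continuation to a slit plane is what makes it applicable.

\begin{lemma}[proved in Appendix \ref{A3}]\label{Ltransfer}
Let $f$ be right-continuous and exponentially bounded on $[0,\infty[$. Suppose that its Laplace transform $\hat f$ is holomorphic in $\C\,\setminus\,]-\infty,t_*]$ and has polynomial growth on $\{|\Im t|\ge1\}$. Suppose also that, as $t\to t_*$ in the slit plane,
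$$
\hat f(t)=f_0+(C+o(1))\,\Gamma(1-\kappa)(t-t_*)^{\kappa-1},
$$
with $f_0$ constant, $C\ne0$ and $\kappa\in[0,2[\,\setminus\{1\}$. Then $f(u)\sim Cu^{-\kappa}e^{t_*u}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Ttail}]
\textbf{1)} \textit{The diagonal.} Let $\theta=1$. We have
$$
\E\, e^{-(z-\mu)\min(U_1,U_2)}=1-\varrho+\sum_{i=1}^2\Phi_i(z-\mu_j,\mu_j).
$$
With $x=z-\mu_j$ and $z^\circ=\lambda_i+\mu_j$, equation \eqref{bal} gives
$$
\Phi_i(x,\mu_j)=\frac{xN_i(x,\mu_j)}{(z-z^\circ)(z-\mu)} .
$$
The numerator is an affine function of $\m(z)$ with polynomial coefficients. The pole at $\mu$ is removable, because $\Phi_i$ is bounded for $z\ge\mu$.

To treat the point $z^\circ>z_i$, note that $X_i(z^\circ)=\lambda_i$ and $y_i(z^\circ)=\mu_j$. Note also that
$$
\mu_jxH_i(x,\mu_j)=w_i-(y_i-\mu_j)(m_1+m_2).
$$
Hence $\Phi_i(x,\mu_j)$ equals
$$
\frac{y_i-\mu_j}{\mu_j(z-z^\circ)(\mu-z)}\,(m_1+m_2)
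$$
plus a function that is holomorphic at $z^\circ$. So $z^\circ$ creates no additional singularity when $z^\circ\ge z_*$.

By \eqref{sing} and \eqref{Hbasis}, the coefficient of $\Gamma(1-\kappa_*)(z-z_*)^{\kappa_*-1}$ in $\Phi_i(x,\mu_j)$ is
$$
\frac{z_*}{\mu_j(\mu-z_*)}\Big[c_i\,\frac{\mu_j-X_j(z_*)}{z^\circ-z_*}+c_j\,\frac{y_i(z_*)-\mu_j}{z_*-z^\circ}\Big].
$$
The first term is present only if $c_i>0$. In that case $z_*=z_i<z^\circ$, so the term is positive. The second ratio, read as $y_i'(z^\circ)$ if $z_*=z^\circ$, is positive because $y_i$ is increasing. The coefficient is therefore positive. The result follows from Lemma \ref{Ltransfer}, applied to the transform $(1-\E e^{-(z-\mu)\min(U_1,U_2)})/(z-\mu)$ of $e^{\mu u}T(u)$.

\textbf{2)} \textit{The transform along a ray.} Let $\theta<1$. Then $T(u)=T_0(u)+\P(u<U_j<U_i)$, where
$$
T_0(u)=\P(U_i>\theta u,\ U_j>u,\ U_i<U_j).
$$
With $x=\max(b_i,\xi)<\mu_i$, we have $t_R-t_0=Z_i(x)-\mu+(1-\theta)(\mu_i-x)>z_*-\mu$. By Step 1, the term $\P(u<U_j<U_i)$ is thus negligible, and it suffices to study $T_0$.

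Choose $\bar x\in\,]p_i/\bar a_i,\mu_i[$ and $\bar y\in\,]Y_i(\bar x),\mu_j[$, and put $t=\theta\bar x+\bar y<t_0$. By \eqref{finite}, $\Phi_i(\bar x,\bar y)$ is finite. For $\tau<0$ and $u_i,u_j\ge0$, a residue calculation on any vertical line with $\tau/\theta<\Re s<0$ gives
$$
\frac1{2\pi\mathrm i}\int\frac{e^{-su_i-(\tau-\theta s)u_j}}{s(\tau-\theta s)}\,ds=\frac{e^{-\tau\min(u_i/\theta,\,u_j)}}{-\tau}.
$$
Take $\tau=t-t_0$ and apply Fubini's theorem. With $y=t-\theta x$ and $\Pi=(x-\mu_i)(y-\mu_j)K_i(x,y)$, we obtain
$$
I(t):=\int_{-\infty}^{\infty}e^{-(t-t_0)u}T_0(u)\,du=\frac1{2\pi\mathrm i}\int_{\Re x=\bar x}\frac{N_i(x,y)}{\Pi}\,dx .
$$
The negative values of $u$ contribute only $\P(U_i<U_j)/(t_0-t)$ to $I(t)$.

The zeros of $K_i(x,t-\theta x)$ are $X=X_{i,\theta}(t)$ and two points $X'$, $X''$, with
$$
X<\bar x<X'<\mu_i<\beta_i<X''.
$$
At infinity, $|\Pi|$ grows like $|x|^3$. Split $N_i=H_i-(\Delta_iG_j-J_j)$. The function $\Delta_iG_j-J_j$ is holomorphic and $O(|x|)$ for $\Re x\le\bar x$, so we close its contour to the left. The function $xyH_i$ is holomorphic and $O(|x|)$ for $\Re x\ge\bar x$, so we close the contour of $H_i$ to the right. This gives
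\begin{equation}\label{res}
I(t)=-\sum_{x\in\{X,\ (t-\mu_j)/\theta\}}\operatorname{Res}\frac{\Delta_iG_j-J_j}{\Pi}\ -\sum_{x\in\{X',\,X'',\,\mu_i\}}\operatorname{Res}\frac{H_i}{\Pi}.
\end{equation}
The contributions of $X$ and $X'$ are, respectively,
$$
I_L=-\frac{\Theta(X)\,W_i(X)}{Z'(X)},\qquad I_R=-\frac{\Theta(X')\,H_i(X',Y_i(X'))}{Z'(X')},
$$
where
$$
\Theta(x)=\frac{Y_i(x)^2}{p_j(x-\mu_i)(Y_i(x)-\mu_j)}
$$
is positive on $]\lambda_i,\mu_i[$. The contribution of $X''$ has the same form as $I_R$. The residue at $(t-\mu_j)/\theta$ is rational in $t$, with real poles. The residue at $\mu_i$ is a linear combination of the entries of $\m(t+(1-\theta)\mu_i)$, with rational coefficients.

\textbf{3)} \textit{Continuation.} Each of the two sums in \eqref{res} is a contour integral around its poles. It therefore stays holomorphic when these poles merge with one another.

For $t\in\H$, Lemma \ref{Lcomplex} shows that $\Im Y_i(X)>\Im t$ and that $X',X''\in\H$. So $G_j$ and $\m$ are evaluated at points whose imaginary part is at least $\Im t$. By Section \ref{SF}, $I$ continues to $\H$, with polynomial growth on $\{\Im t\ge1\}$.

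Now let $t<t_0$ be real. The first sum is holomorphic for $t>t_L$, because then $X<\min(a_i,\xi)$. The second sum is holomorphic for $t>t_R$, because then $X'>\max(b_i,\xi)$. Indeed, the argument $t+(1-\theta)x$ of $\m$ exceeds $z_*$ at $x=X'$, and it is larger still at $\mu_i$ and $X''$. For the same reason, the residues at $\mu_i$ and $X''$ are holomorphic at $t_R$. The rational residue is holomorphic at $t_L$, since its poles are $t_0$ and $Z(\lambda_i)>t_L$.

The Laplace transform of $e^{t_0u}T_0(u)$ on $[0,\infty[$ thus continues to $\C\,\setminus\,]-\infty,t_*]$. Its singularity at $t_*$ comes from $I_L$ if $t_L=t_*$, and from $I_R$ if $t_R=t_*$.

\textbf{4)} \textit{The singularity at $t_*$.} All expansions below are Puiseux expansions, so they hold uniformly in a slit neighbourhood. As $t\to Z(\xi)$, we have
$$
X'-\xi\sim\xi-X\sim c\sqrt{t-Z(\xi)},\qquad Z'(X')\sim-Z'(X)\sim c\sqrt{t-Z(\xi)} .
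$$

Suppose first that $t_R=t_*$ and $b_i\ge\xi$. We claim that $z_i<z_*$. Otherwise, $b_i>\xi_i$ would force $a_i<\xi_i$ and $Z_i(a_i)=Z_i(b_i)$. This would give $t_L=z_*-(1-\theta)a_i>z_*-(1-\theta)b_i=t_R$, which is excluded. So $c_i=0<c_j$. Since $b_i>X_i(z_*)$, equations \eqref{sing} and \eqref{Hbasis} yield, as $x\to b_i$,
\begin{equation}\label{Hsing}
-H_i(x,Y_i(x))=\mathrm{const}+(c+o(1))\,\Gamma(1-\kappa_*)(x-b_i)^{\kappa_*-1},\qquad c>0 .
\end{equation}

\textit{Case a.} Here $x_i^0>\sqrt{p_i}$ and $Z(x_i^0)>Z(a_i)\ge t_R$, so $x_i^0>b_i$. Lemma \ref{Lsign}.a gives $I_L\sim c/(t-t_*)$, both for $a_i<\xi$ and for $a_i=\xi$. If $t_R=t_*$, then $(t-t_*)I_R$ has a non-negative limit. For $b_i\ge\xi$ this follows from \eqref{Hsing}, and for $b_i<\xi$ from $I_R=O(|t-t_*|^{-1/2})$. Hence $\kappa=0$.

\textit{Case b.} Here $t_L<t_R$, and $X'$ is holomorphic at $t_R$ with positive derivative. Equation \eqref{Hsing} gives $\kappa=\kappa_*$.

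\textit{Cases c and d.} Here $t_R=Z(\xi)\le t_L$. As Case a fails, we have $a_i>\xi$ and $t_*=t_L=t_R$. In particular, $W_i$ is holomorphic at $\xi$.

If $b_i=\xi$ and $\kappa_*<1$, then \eqref{Hsing} gives $I_R\sim c(t-t_*)^{\kappa_*/2-1}$. This term dominates $I_L=O(|t-t_*|^{-1/2})$, so $\kappa=\kappa_*/2$.

In the remaining situations, $H_i$ has a finite limit, and
$$
\sqrt{t-t_*}\,(I_L+I_R)\longrightarrow-c\,N_i(\xi,Y_i(\xi)).
$$
If $b_i<\xi$, this limit is positive by Lemma \ref{Lsign}.b. If $b_i=\xi$ and $\kappa_*=\frac32$, then \eqref{sing} and \eqref{Hbasis} give
$$
N_i(\xi,y)=N_i(\xi,Y_i(\xi))+(c+o(1))\sqrt{y-Y_i(\xi)},\qquad c>0 .
$$
By \eqref{finite}, the left side is negative for $y>Y_i(\xi)$. So $N_i(\xi,Y_i(\xi))<0$ here as well. In both situations $\kappa=\frac12$.

Lemma \ref{Ltransfer} completes the proof.
\end{proof}

As an example, take $\mu_1=\mu_2=1$ and $\lambda_1=\lambda_2=\varrho/2$. Then $x_i^0=\varrho$ and $a_i=\frac12$. By \eqref{slope}, the inequality $a_i<\xi_i$ means $4\varrho^2-2\varrho-1>0$. With $\varrho_c=(1+\sqrt5)/4$, we obtain
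$$
\P(\min(U_1,U_2)>u)\sim C\times
\begin{cases}
e^{-(3/2-\varrho)u}, & \varrho>\varrho_c,\\
u^{-1/2}e^{-(3/2-\varrho)u}, & \varrho=\varrho_c,\\
u^{-3/2}e^{-(2-\eta_1)u}, & \varrho<\varrho_c .
\end{cases}
$$
The marginal tails change regime at the lower load $\varrho=\frac12$ [\textbf{Gui13b}, Theorem 6.2]. For $\frac12<\varrho<\varrho_c$, the half-plane $\Re z>z_*$ is strictly larger than the one obtained in [\textbf{Gui13b}, Proposition 5.1].

\section{Conclusion}

For two stable exponential queues, the semi-group series describes the SQF stationary law on a whole slit plane. The singularity at the tip of the slit governs simultaneous congestion of the two queues. The remote singularities have exponentially small weight, and they rule out any algebraic differential equation for the joint transform.

Two questions are left open. We do not know whether the marginal transforms $F(s,0)$ and $F(0,s)$ are always differentially transcendental. Nor do we know whether part of the slit can be a natural boundary of $\m$.

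\section{Appendix}

\subsection{Proof of Proposition \ref{Pbal}}\label{A1}

Let $s_1,s_2>0$. The process $e^{-s_1U_1-s_2U_2}\mathbf 1_{\{U_i<U_j\}}$ is bounded and stationary, so its mean rates of change add up to zero. They are as follows.
\begin{itemize}
\item Service contributes $s_i(\Phi_i-G_j)+s_jG_j$.
\item The ends of busy periods contribute $-\psi_j$.
\item Arrivals that find $U_i<U_j$ contribute $(p_i/x+p_j/y-\lambda)\Phi_i$, if crossings of the diagonal are ignored.
\item A job arriving at queue $i$ causes such a crossing when its size exceeds $U_j-U_i$. Integrating its exponential density gives the correction $-m_i(z)/x$.
\item Crossings in the opposite direction contribute $m_j(z)/y$.
\item Arrivals at queue $j$ in an empty system contribute $(1-\varrho)p_j/y$.
\end{itemize}
The sum of these terms is $K_i\Phi_i-N_i$. The identity extends analytically to the interior of the convergence set, which is convex.

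\subsection{Proof of Lemma \ref{Ldiv}}\label{A2}

Let $y=Y_i(x)$, and let $s=(s_1,s_2)$ be the corresponding Laplace variables. In the first case of the lemma, let $\tau$ be the exit time of $U=(U_1,U_2)$ from $\{0<u_i<u_j\}$. In the second case, let $\tau$ be the exit time from $\{0\le u_i<u_j\}$.

With positive probability, the second arrival of a busy period brings $U$ into any given non-empty open subset of $\{0<u_i<u_j\}$. By the regenerative formula for the stationary law, it therefore suffices to show that
$$
\E_u\int_0^\tau e^{-s\cdot U(t)}\,dt=\infty
$$
for all starting points $u$ in one such open set.

Let $\mathcal A_k(t)$ be the work brought to queue $k$ up to time $t$. Define $\tilde\P$ by multiplying the jump intensity of $\mathcal A_k$ at size $w$ by $e^{-s_kw}$. The two inputs remain independent, and their loads become the numbers $\tilde\varrho_k$ of \eqref{slope}. Since $K_i(x,y)=0$, the likelihood ratio at time $t$ is $\exp(-s\cdot\mathcal A(t)+s_it)$. For $t<\tau$, this ratio equals $\exp(-s\cdot(U(t)-u))$. Indeed, in the first case only queue $i$ is served, and in the second case $s_1=s_2$. The above expectation is thus $e^{-s\cdot u}\,\tilde\E_u\tau$.

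\textit{First case.} Here $-1\le Y_i'(x)<0$, that is, $0<\tilde\varrho_i-1\le\tilde\varrho_j$. So $\mathcal B(t)=\mathcal A_i(t)-t$ has positive drift, and $\mathcal A_j-\mathcal B$ has non-negative drift. Take $d=u_j-u_i\in\,]1,2[$, and let $\tau_0$ be the time at which $\mathcal B$ reaches $-u_i$.

Suppose that $\tilde\E_u\tau<\infty$. The quantity $d+\mathcal A_j(\tau)-\mathcal B(\tau)$ is non-positive unless $\tau=\tau_0$. Wald's identity and the independence of the inputs then give
$$
1<d\le\tilde\E\big[d+\mathcal A_j(\tau)-\mathcal B(\tau)\big]\le\tilde\E\big[2+u_i+\tilde\varrho_j\tau_0;\ \tau_0<\infty\big].
$$
There are $\varepsilon,\varepsilon'>0$ such that $e^{-\varepsilon\mathcal B(t)+\varepsilon't}$ is a martingale. Hence $\tilde\E[e^{\varepsilon'\tau_0};\tau_0<\infty]\le e^{-\varepsilon u_i}$, and the right side above tends to $0$ as $u_i\to\infty$. So $\tilde\E_u\tau=\infty$ for all large $u_i$.

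\textit{Second case.} Here $0<Y_i'(x)<1$, because $\delta_i'(x_i^0)<0$. This means $\tilde\varrho_i<1<\tilde\varrho_1+\tilde\varrho_2$. Let $\bar U$ be the workload of an initially empty queue fed by $\mathcal A_i$ alone, so that $\bar U(t)/t\to0$ almost surely. Up to time $\tau$ we have $U_i\le u_i+\bar U$, and therefore
$$
U_j(t)-U_i(t)\ge u_j-u_i+\big[\mathcal A_1(t)+\mathcal A_2(t)-t-2\bar U(t)\big].
$$
The bracket tends to $+\infty$, so its infimum is almost surely finite. Thus $\tilde\P_u(\tau=\infty)>0$ when $u_j-u_i$ is large.

\subsection{Proof of Lemma \ref{Ltransfer}}\label{A3}

We may assume that $t_*=0$. For $N$ large, the inversion integral of $\hat f(t)/t^N$ converges absolutely and represents an $N$-fold primitive of $f$. Deform its contour into the two rays $\arg t=\pm3\pi/4$, joined by a circular arc that passes to the right of $0$. Differentiating $N$ times gives, for $u>0$,
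$$
f(u)=\frac1{2\pi\mathrm i}\int e^{tu}\hat f(t)\,dt .
$$
The constant $f_0$ contributes nothing to this integral. Give the arc the radius $1/u$ and substitute $t=w/u$. The claim follows from dominated convergence and Hankel's formula
$$
\frac1{2\pi\mathrm i}\int e^ww^{\kappa-1}\,dw=\frac1{\Gamma(1-\kappa)} .
$$

\section{References}

\textbf{[Ada22]} I. Adan, O. Boxma, J. Resing, \textit{Functional equations with multiple recursive terms}, Queueing Systems 102, 2022.

\textbf{[Ata19]} R. Atar, A. Cohen, \textit{Serve the shortest queue and Walsh Brownian motion}, Ann. Appl. Probab. 29, 613--651, 2019.

\textbf{[Bia97]} P. Biane, \textit{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. 46, 1997.

\textbf{[Bou21]} M. Bousquet-M\'elou, A. Elvey Price, S. Franceschi, C. Hardouin, K. Raschel, \textit{On the stationary distribution of reflected Brownian motion in a wedge: differential properties}, arXiv:2101.01562.

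\textbf{[Bra92]} B. L. J. Braaksma, \textit{Multisummability of formal power series solutions of nonlinear meromorphic differential equations}, Ann. Inst. Fourier 42, 1992.

\textbf{[Dim25]} I. Dimitriou, I. Adan, \textit{On vector-valued functional equations with multiple recursive terms}, arXiv:2507.01871.

\textbf{[DiV23]} L. Di Vizio, G. Fernandes, M. Mishna, \textit{Inhomogeneous order 1 iterative functional equations with applications to combinatorics}, arXiv:2309.07680.

\textbf{[Doe74]} G. Doetsch, \textit{Introduction to the Theory and Application of the Laplace Transformation}, Springer, 1974.

\textbf{[Dre17]} T. Dreyfus, C. Hardouin, J. Roques, M. F. Singer, \textit{Walks in the quarter plane, genus zero case}, arXiv:1710.02848.

\textbf{[Fra16]} S. Franceschi, I. Kourkova, \textit{Asymptotic expansion of stationary distribution for reflected Brownian motion in the quarter plane via analytic approach}, arXiv:1604.02918.

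\textbf{[Gui13a]} F. Guillemin, A. Simonian, \textit{Stationary analysis of the Shortest Queue First service policy}, arXiv:1305.3490.

\textbf{[Gui13b]} F. Guillemin, A. Simonian, \textit{Stationary analysis of the ``Shortest Queue First'' service policy: the asymmetric case}, arXiv:1305.3496.

\textbf{[Kur03]} I. A. Kurkova, Y. M. Suhov, \textit{Malyshev's theory and JS-queues. Asymptotics of stationary probabilities}, Ann. Appl. Probab. 13, 1313--1354, 2003.

\textbf{[Mal73]} V. A. Malyshev, \textit{Asymptotic behavior of the stationary probabilities for two-dimensional positive random walks}, Siberian Math. J. 14, 1973.

\textbf{[Mis09]} M. Mishna, A. Rechnitzer, \textit{Two non-holonomic lattice walks in the quarter plane}, Theoret. Comput. Sci. 410, 2009.

\textbf{[Wid41]} D. V. Widder, \textit{The Laplace Transform}, Princeton University Press, 1941.

\end{document}
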